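# Upper and Lower Bounds on the Cost of Maximizing the Three-Parameter Weibull Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider global maximization of the three-parameter Weibull log-likelihood, with nonnegative location and shape at least 1. Gourdin, Hansen and Jaumard proved that an ε-optimal value can be found in O(1/ε) iterations, with a constant depending on the sample. We show that, for ε ≤ 1, O(log N · log(N/ε)) evaluations of the log-likelihood suffice for every sample of N positive observations that are not all equal. The constant is absolute. A variant takes O(N (log log(N/ε))²) + polylog(N/ε) real-number operations. Both results allow right censoring, provided the smallest observation is uncensored. For large N and exp(−N^{1/2000}) ≤ ε ≤ 1, the number of evaluations is optimal up to a constant factor among deterministic methods, even if derivatives of fixed order and the profile likelihood are also available.

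**Key words:** Global optimization, maximum likelihood estimation, Weibull distribution, interpolation, evaluation complexity.

## 1. Introduction

The Weibull distribution is a standard model for lifetimes and strengths. When its location parameter is known, maximum likelihood estimation reduces to a concave problem in one variable. When the location is unknown, concavity is lost, and a solution of the likelihood equations need not be a global maximum.

Earlier work treats this difficulty in two ways. One is to study the stationary points. Rockette, Antle and Klimko [15] conjectured that there are at most two, and the heuristic of [7] rests on that assumption. Tzavelas [17] gives a rule for the parity of their number. Zhang and Shaby [18] prove large-sample uniqueness and global optimality results for the generalized extreme value model.

The other way is global optimization, which gives a guarantee for each sample. Gourdin, Hansen and Jaumard [8] project the problem on the location parameter and apply branch-and-bound. Their Theorem 2 shows that the resulting algorithm, MLEW, finds an ε-optimal value in finite time. Its proof bounds the number of iterations by $u_0K/\varepsilon+1$, where the search range $u_0$ and the slope bound $K$ depend on the sample. MLEW is much faster than this on their test problems, but we know of no published worst-case bound in terms of $N$ and $\varepsilon$ alone.

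Analytic functions can be maximized in time polynomial in $\log(1/\varepsilon)$, with a cost depending on quantitative bounds on their analyticity (Kawamura et al. [11]). That theory does not by itself give a uniform bound here, since the likelihood is singular at the smallest observation and its regularity varies with the data.

In this paper we prove that, for $\varepsilon\le1$,
$$O\big(\log N\cdot\log(N/\varepsilon)\big)$$
evaluations of the log-likelihood solve the problem of [8], however the observations are placed (Theorem 1). We also prove that no deterministic method based on such evaluations does better, when $N$ is large and $\exp(-N^{1/2000})\le\varepsilon\le1$ (Theorem 2). These are worst-case results in exact real arithmetic. No numerical comparison with MLEW is made.

Section 2 states the problem and Section 3 establishes the properties on which the algorithm relies. The algorithm is given in Section 4 and the lower bound in Section 5.

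## 2. Problem Statement

Let $x_1,\dots,x_N$ be positive observations, with smallest $x_1$ and largest $x_N>x_1$. Let $\mathcal R$ index the uncensored observations, the others being right censored. We assume $1\in\mathcal R$ and put $R=|\mathcal R|$. The sample is *complete* if $R=N$. In the parametrization of [8], the log-likelihood is
$$L(u,v,w)=R\ln\frac wv-\frac1v\sum_{j=1}^N(x_j-u)^w+(w-1)\sum_{j\in\mathcal R}\ln(x_j-u),\tag{1}$$
where the last term is zero if $w=1$. The problem is to find
$$L_{\max}=\max\{L(u,v,w):\ 0\le u\le x_1,\ v>0,\ w\ge1\}.$$
A feasible point is *ε-optimal* if its value is at least $L_{\max}-\varepsilon$. Throughout, $0<\varepsilon\le1$ and
$$b=\ln(8N/\varepsilon).$$

An *evaluation* returns (1) at a chosen point, any $w>0$ being allowed. The numbers $N,R,x_1,x_N$ are given. An *operation* is an arithmetic operation, comparison, exponential or logarithm on real numbers.

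For fixed $(u,w)$ the best scale is $\hat v=R^{-1}\sum_j(x_j-u)^w$ [15]. Put
$$y_j=\frac{x_j-x_1}{x_N-x_1},\qquad t=\frac{x_1-u}{x_N-x_1},\qquad T=\frac{x_1}{x_N-x_1}.$$
Write $E$ for the average over all observations and $E'$ for the average over $\mathcal R$. Then $L(u,\hat v,w)=R\,\ell(t,w)+\text{const}$, where
$$\ell(t,w)=\ln w-\ln E(y+t)^w+(w-1)E'\ln(y+t).\tag{2}$$
We must maximize $\ell$ over $0\le t\le T$, $w\ge1$. For $t>0$ it is strictly concave in $w$. We call $(t,w)=(0,1)$ the *corner*.

## 3. Properties

We first show that the singularity at $t=0$ can be avoided by a margin depending only on $N$. Let $\tau=1/(32N^4)$.

**PROPOSITION 1.** *The maximum of $\ell$ is attained. Every maximizer other than the corner has $t\ge\min(\tau,T)$.*

*Proof.* Let $\zeta_j=(y_j+t)/(1+t)\in[0,1]$. Since $\zeta_N=1$, we have $E\zeta^w\ge1/N$, and so
$$\ell\le\ln (Nw)-\frac{w-1}N\ln(1+1/T).$$
This tends to $-\infty$ as $w\to\infty$. As $\ell$ is upper semicontinuous, the maximum is attained.

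The function $\ell(t,1)$ is decreasing, and $\ell(0,w)=-\infty$ for $w>1$. It remains to exclude a maximizer with $0<t<\min(\tau,T)$ and $w>1$. At such a point the gradient vanishes and the Hessian is negative semidefinite.

Let $E_*$ be the average with weights proportional to $\zeta_j^w$, and put
$$A=E'(y+t)^{-1}\ge\frac1{Nt},\qquad B=E_*(y+t)^{-1}\le N.$$
The equation $\ell_t=0$ reads $(w-1)A=wB$. Hence $(w-1)/w\le N^2t\le1/2$, so $w\le2$. Using the same equation,
$$-\ell_{tt}=(w-1)E'(y+t)^{-2}+w(w-1)E_*(y+t)^{-2}-w^2B^2\le\frac{w^2B}t\le\frac{4N}t .$$
Since $\zeta^w\ln^2\zeta\le4/e^2$,
$$0<-\ell_{ww}=w^{-2}+\operatorname{Var}_*(\ln\zeta)\le1+4N/e^2\le2N.$$
A decreasing and an increasing function have nonpositive covariance, so
$$\ell_{tw}=A-B-w\operatorname{Cov}_*\big((y+t)^{-1},\ln(y+t)\big)\ge A-B=\frac Aw\ge\frac1{2Nt}.$$
The condition $\ell_{tw}^2\le\ell_{tt}\ell_{ww}$ now gives $t\ge\tau$, a contradiction. □

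Large values of $t$ are handled by the change of variables $\theta=\ln(1+1/t)$, $\lambda=w\theta$. The constraints become $\theta\ge\theta_0:=\ln(x_N/x_1)$ and $\lambda\ge\theta$. Define
$$g(\theta,y)=-\frac{\ln\big(y+(1-y)e^{-\theta}\big)}\theta=\int_0^1\frac{(1-y)\,ds}{1-y+ye^{s\theta}},\qquad f(\theta,\lambda,y)=e^{-\lambda g(\theta,y)}.\tag{3}$$
Then $0\le g\le1$, $g(\theta,0)=1$, $g(\theta,1)=0$ and $g(0,y)=1-y$. In these variables $\ell$ equals
$$H(\theta,\lambda)=\ln\lambda+\ln\frac{1-e^{-\theta}}\theta-(\lambda-\theta)E'g-\ln Ef.\tag{4}$$
Put $\Theta=\ln(1+1/\tau)$ and $\Lambda=2N^2$, so that $1\le\Theta\le\Lambda$.

**PROPOSITION 2.** *Suppose the corner is not optimal.*

*(i) If $\theta_0<\Theta$, there is a maximizer in $[\theta_0,\Theta]\times[1,\Lambda]$.*

*(ii) If $\theta_0\ge\Theta$, there is one with $\theta=\theta_0$ and $\theta_0\le\lambda\le\max(\theta_0,\Lambda)$.*

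*Proof.* The statements on $\theta$ follow from Proposition 1. The derivative
$$H_\lambda=1/\lambda-E'g+E(gf)/Ef\tag{5}$$
is positive for $\lambda<1$. Since $E'g\ge1/N$, $Ef\ge1/N$ and $gf\le1/(e\lambda)$, it is negative for $\lambda\ge\Lambda$. □

Call a function *$M$-regular* on an interval $I$ if it extends holomorphically, with modulus at most $M$, to the disc of radius $4|I|$ about each point of $I$. By Cauchy's estimate and the interpolation remainder formula, its interpolating polynomial at $p$ equally spaced nodes has error at most $M4^{-p}$. This interpolation operator has sup norm at most $2^p$, because its $k$th Lagrange polynomial is bounded by $\binom{p-1}{k}$.

**PROPOSITION 3.** *There is a partition of $[0,1]$ into $O(\log N)$ intervals, depending only on $N$, on each of which $f(\theta,\lambda,\cdot)$ and $g(\theta,\cdot)$ are $(8/\tau)$-regular for all $(\theta,\lambda)\in[0,\Theta]\times[1,\Lambda]$.*

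*Proof.* Let $\theta>0$, so that $t\ge\tau$, and let $y$ be complex with $|y-\frac12|<\frac12+\frac\tau2$. Then $\zeta=(y+t)/(1+t)$ satisfies
$$\operatorname{Re}\zeta\ge\frac\tau4,\qquad|\zeta|\le1+\frac\tau{2(1+t)}\le1+\frac{\tau\theta}2 .$$
Thus $|f|=|\zeta|^w\le e^{\lambda\tau/2}\le2$. Also $|g_y|=(1-e^{-\theta})/(\theta|\zeta|)\le4/\tau$ and $g(\theta,1)=0$, so $|g|\le8/\tau$. The case $\theta=0$ follows by continuity.

It suffices to choose intervals whose length is at most a quarter of their distance to the boundary of this disc. Letting the lengths grow geometrically from 0 and from 1 gives $O(\log N)$ intervals. □

**PROPOSITION 4.** *If $\theta_0<\Theta$, the rectangle $[\theta_0,\Theta]\times[1,\Lambda]$ can be divided into $O(\log^4N)$ rectangular cells on which $H$ is $M$-regular in each variable, with $M=O(N^2)$. The gradient of $H$ on the rectangle is $O(N^3)$.*

*Proof.* Let $\omega=1/(100\ln2N)$. Fix $(\theta,\lambda)$ in the rectangle and take complex $\theta',\lambda'$ with $|\theta'-\theta|\le\omega$ and $|\lambda'-\lambda|\le\omega\lambda$.

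The integrand in (3) changes by a relative amount at most $2\omega$. So do $g$ and $(1-e^{-\theta})/\theta=\int_0^1e^{-s\theta}ds$. Hence $a_j=\lambda g(\theta,y_j)$ changes to $a_j'$ with $|a_j'-a_j|\le4\omega a_j$, and
$$|e^{-a_j'}-e^{-a_j}|\le e^{-a_j}(e^{4\omega a_j}-1)\le\begin{cases}e^{-a_j}/4&\text{if }a_j\le4\ln2N,\\(2N)^{-2}&\text{otherwise.}\end{cases}$$
As $\sum_je^{-a_j}\ge1$, the average $Ef$ changes by at most half its value. Therefore (4) is holomorphic and $O(N^2)$ on this bidisc.

Use $\theta$-intervals of length at most $\omega/4$ and $\lambda$-intervals with endpoint ratio at most $1+\omega/4$. Each variable needs $O(\log^2N)$ intervals. The gradient bound is Cauchy's estimate. □

## 4. An Interpolation Algorithm

The algorithm replaces $H$ by a polynomial on each cell. The sample enters only through the averages $Ef$ and $E'g$ at the interpolation nodes. By Proposition 3, all these averages are determined to the required accuracy by $O(b\log N)$ numbers.

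We obtain these numbers in two ways. *Version A* uses selected evaluations of $L$, in the manner of empirical interpolation [2]. *Version B* uses local moments of the sample, as do multipole methods [9] and polynomial approximate sufficient statistics [10].

**ALGORITHM IW**

1. **Initialization.** Set $\delta\leftarrow\varepsilon/N$. If $\theta_0\ge\Theta$, go to Step 4.
2. **Interpolation.** On each cell $C$ of Proposition 4, construct a polynomial $H_C$ of degree $O(b)$ with $|H_C-H|\le\delta/8$.
3. **Maximization.** For each cell meeting $\{\lambda\ge\theta\}$, find a lower bound $z_C$, accurate to $\delta/8$, for the maximum of $H_C$ on $C\cap\{\lambda\ge\theta\}$. In a cell with largest $z_C$, find a feasible point at which $H\ge z_C-\delta/4$. Go to Step 5.
4. **Boundary case.** Maximize $H$ to within $\delta$ on the segment of Proposition 2(ii), by ternary search.
5. **Comparison.** Compute $\hat v$ and $L$ at the point found and at the corner. Return the better point.

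Three published results are used to carry out these steps.

* (F1) From $m$ vectors in $\mathbb R^d$ one can select at most $d$, in a number of operations polynomial in $m$ and $d$, so that each of the $m$ vectors is a combination of the selected ones with coefficients in $[-2,2]$ (Awerbuch and Kleinberg [1]).
* (F2) Feasibility of a fixed number of real polynomial inequalities of degree at most $p$ in two variables can be decided in $p^{O(1)}$ operations (Renegar [14]).
* (F3) The product of $p$ linear polynomials, and the first $p$ terms of a quotient of power series, can be computed in $O(p\log^2p)$ operations [6].

**THEOREM 1.** *For every sample as in Section 2 and every $0<\varepsilon\le1$, algorithm IW returns an ε-optimal point. With absolute constants:*

*(A) version A uses $O(\log N\cdot\log(N/\varepsilon))$ evaluations of $L$ and $b^{O(1)}$ other operations;*

*(B) version B uses $O(N\log^2b)+b^{O(1)}$ operations in all.*

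*Proof.* The point found in Step 3 is within $\delta/2$ of the maximum of $H$ on the feasible part of the rectangle. The point found in Step 4 is within $\delta$ of the maximum on the segment. Correctness follows from Proposition 2 and $R\delta\le\varepsilon$. We now show how to perform the steps at the stated cost.

*Step 2.* Tensor interpolation on a $p\times p$ grid has error at most $M4^{-p}(1+2^p)$. This is at most $\delta/16$ for some $p=O(b)$. Errors at the nodes are amplified by at most $4^p$. By (4) and $Ef\ge1/N$, it is therefore enough to know $Ef$ and $E'g$ at the $b^{O(1)}$ nodes to within
$$\delta_1=4^{-p}\delta/(64N^2).$$

For each node, interpolate $f$ and $g$ as functions of $y$, with $p'$ points on each interval of Proposition 3. The interpolants lie in a fixed space of piecewise polynomials of dimension $d=O(p'\log N)$. For some $p'=O(b)$, their uniform errors are at most $\delta_1/(1+2d)$.

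In version A, apply (F1) to the interpolants of the functions $f$, and separately to those of the functions $g$. Each $f$ is then uniformly within $\delta_1$ of a known combination of at most $d$ selected functions $f$, and similarly for $g$. Only the averages of the selected functions are needed. Now
$$L(u,1,w)-L(u,\tfrac12,w)=\sum_j(x_j-u)^w-R\ln2 ,$$
so two evaluations give $Ef$. The same two evaluations with $w=2$ also give $\sum_{\mathcal R}\ln(x_j-u)$, and hence $E'g$. Thus $4d=O(b\log N)$ evaluations suffice.

In version B, locate each $y_j$ in the partition by binary search. For each interval, compute the power sums of order less than $p'$ of its observations and of its uncensored observations. These give the averages of all the interpolants. To compute the sums, split the observations into batches of size at most $p'$. For a batch, let $Q(z)=\prod(1-y_jz)$. Then
$$-\frac{zQ'(z)}{Q(z)}=\sum_{k\ge1}\Big(\sum_jy_j^k\Big)z^k.$$
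There are $O(N/p'+\log N)$ batches, so (F3) gives a cost of $O(N\log^2b)+b^{O(1)}$.

*Step 3.* Each $z_C$ is found by $O(b)$ bisections on the value, using (F2). In the best cell, halve the two sides alternately, each time keeping a half that meets $\{H_C\ge z_C,\ \lambda\ge\theta\}$. By the gradient bound, after $O(b)$ halvings $H$ varies by at most $\delta/8$ on the remaining rectangle. Its vertex with smallest $\theta$ and largest $\lambda$ is feasible and has $H\ge z_C-\delta/4$.

*Step 4.* If $\theta_0\ge\Lambda$, the segment is a point. Otherwise $O(b)$ ternary steps reduce its length to $\delta/4$, and $|H_\lambda|\le2$ by (5). In version A each value of $H$ costs $O(1)$ evaluations.

In version B, compute $y_j'=1-g(\theta_0,y_j)$ and $E'g$ once. Since $f(\theta_0,\lambda,y_j)=f(0,\lambda,y_j')$, the moment method applied to the $y_j'$ gives each value of $H$ to within $\delta/(Cb)$, for any fixed $C$, in $b^{O(1)}$ operations. By concavity, a ternary step lowers the maximum on the retained interval by at most twice this error. For $C$ large enough the total loss is at most $\delta$.

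Step 5 takes $O(1)$ evaluations, or $O(N)$ operations. □

## 5. A Lower Bound

We now consider complete samples and allow more information than values of $L$. Fix an integer $r\ge1$. A *query of order $r$* at $(u,w)$, where $u\le x_1$ and $w>0$, returns the exact values of the $2(r+1)^2$ sums
$$\sum_{j:\,x_j>u}(x_j-u)^\kappa\ln^i(x_j-u),\qquad\kappa\in\{w-m,\,-m\},\quad0\le i,m\le r.\tag{6}$$
They determine $L(u,v,w)$ and its partial derivatives up to order $r$, where these exist, for every $v$.

A method may also specify only $u<x_1$. It then receives the best shape $\hat w(u)\ge1$ and the sums at $(u,\hat w(u))$. This covers evaluation of the profile likelihood used in [8]. Queries may be adaptive, and all other computation is free.

The proof follows the adversary principle of information-based complexity [16]. We construct a sample with a nearly constant profile likelihood. We then show that, after too few queries, its observations can be moved so that $L_{\max}$ increases while every answer stays the same.

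In this section $N$ is sufficiently large and $D=\lfloor N^{1/100}\rfloor$.

### 5.1. A Sample with a Nearly Constant Profile

**PROPOSITION 5.** *There is a complete sample $x_j=\rho(1+\xi_j)$ of size $N$, with $x_1=\rho=O(D^{-80})$ and $x_N>2\rho$, having the following properties.*

*(i) Every subinterval of $[0,1]$ of length $D^{-2}/3$ contains at least $D^{57}$ of the $\xi_j$.*

*(ii) For $1/D\le s\le1$, let $u_s=\rho(1-s)$, and let $v_s$ and $w_s=1+a_s$ be the best scale and shape at $u_s$. Then*
$$L(u_s,v_s,w_s)\ge L_{\max}-e^{-\sqrt D},\qquad D^{-41}\le a_s\le D^{-39},\qquad v_s\ge1.$$

*Proof.* We define a family of samples and select one by Brouwer's theorem, a device also used to construct equal-weight quadrature rules [3].

*(a) The small observations.* Let $q=D^{60}$, and choose $n\in\{D^{80},D^{80}+1\}$ with $N-n$ even. Put $X=(\pi n/q)^2\asymp D^{40}$. We use the variables
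$$\sigma=\sqrt s,\qquad z=\frac{1-\sigma}{1+\sigma},$$
and the disc $\Omega=\{|z|\le1-1/D\}$. On $\Omega$, $\sigma$ lies in the disc with diameter $[(2D-1)^{-1},2D-1]$. Hence $\cos\arg\sigma\ge1/D$, and $|\xi+s|\ge(\xi+|s|)/D$ for $\xi\ge0$.

For $\beta\in[-D^{-10},D^{-10}]^D$ define
$$U(z)=\sum_{k=0}^{D-1}\beta_kz^k-D^{-10}z^D,\qquad S(z)=(1+z)U(z),\qquad\psi(\xi)=\operatorname{Im}S\Big(\frac{1-i\sqrt\xi}{1+i\sqrt\xi}\Big).$$
All estimates below are uniform in $\beta$. On the unit disc, $U=O(D^{-9})$ and $S'=O(D^{-8})$. Therefore
$$\psi(0)=0,\qquad\psi(\xi)=O\big(D^{-9}(1+\xi)^{-1/2}\big),\qquad d\psi/d\sqrt\xi=O(D^{-8}).$$
Cauchy's formula in the $s$-plane, slit along the negative axis, gives
$$S(z)=-\frac1\pi\int_0^\infty\frac{\psi(\xi)}{\xi+s}\,d\xi.\tag{7}$$

The function $\nu(\xi)=\frac q\pi(\sqrt\xi+\psi(\xi))$ has $\nu'(\xi)\ge q/(4\pi\sqrt\xi)$. Set $\xi_j=\nu^{-1}(j-1)$ for $1\le j\le n$, and $X'=\nu^{-1}(n)\asymp X$. Property (i) follows. Let
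$$W(s)=\frac1q\Big(\sum_{j\le n}\ln(\xi_j+s)-n\ln X+2n\Big).$$
We claim that
$$W=\sigma+S+O(D^{-18})\ \text{ on }\Omega,\qquad W\le\sigma+S+O(D^{-18})\ \text{ for }0<s\le1.\tag{8}$$

Compare the sum in $W$ with
$$\int_0^{X'}\ln(\xi+s)\,d\nu=n\ln(X'+s)-\int_0^{X'}\frac{\nu(\xi)}{\xi+s}\,d\xi.$$
For real $s>0$ the sum is smaller, since the logarithm is increasing. On $\Omega$ the difference is at most $\int_0^{X'}d\xi/|\xi+s|=O(D^2)$.

The derivative of the right side with respect to its upper limit $\xi$ is $(n-\nu(\xi))/(\xi+s)$. Replacing $X'$ by $X$ therefore changes it by $O(q|\psi(X)|)=O(qD^{-29})$. Moreover,
$$n\ln(X+s)=n\ln X+O(qD^{-18}),\qquad\int_0^X\frac{\sqrt\xi\,d\xi}{\xi+s}=2\sqrt X-\pi\sigma+O(D^{-18}),$$
and the part of (7) beyond $X$ is $O(D^{-29})$. This proves (8).

*(b) The remaining observations.* Let $\alpha_0>0$ solve $\alpha_0\tanh\alpha_0=1$. Define $\rho$ and $\alpha>0$ by
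$$\rho=\frac{q^2\cosh\alpha_0}{2\alpha_0^2N^2}\asymp D^{-80},\qquad\alpha\tanh\alpha=1+\frac nN\big(\ln(\rho X)-2\big).$$
Then $\alpha=\alpha_0+O(D^{-19})$. Put $y_j=\rho\xi_j$ for $j\le n$. Let half of the remaining $y_j$ equal $e^{-\alpha}$ and half equal $e^\alpha$, and put $x_j=\rho+y_j$. We use (2) with these unnormalized $y_j$ and with $t=\rho s$, which only changes $\ell$ by a constant. The feasible range is $0\le s\le1$.

Let $z\in\Omega$ or $0<s\le1$, so that $t=O(D^{-78})$. Write $m_i=E\,(y+t)\ln^i(y+t)$. The small observations have total weight $O(D^{-20})$ and size $O(D^{-40})$. Hence
$$m_0=Ey+t,\qquad Ey=\cosh\alpha_0+O(D^{-19}),\qquad\frac{m_1}{m_0}=\alpha\tanh\alpha+O(D^{-59}),$$
$$V:=1+\frac{m_2}{m_0}-\frac{m_1^2}{m_0^2}=\alpha_0^2+O(D^{-19}),\qquad E\ln(y+t)=\alpha\tanh\alpha-1+\frac{qW}N+O(D^{-78}).$$
Taylor expansion in $a=w-1$ gives
$$\ell(t,1+a)=-\ln m_0+a\Big(1+E\ln(y+t)-\frac{m_1}{m_0}\Big)-\frac{Va^2}2+O(|a|^3).$$
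The remainder is uniform for small complex $a$, because $|y+t|^{1/2}|\ln(y+t)|^3$ is bounded.

Put $a=qc/(\alpha_0^2N)$ and
$$\Phi(s,c)=\frac{2\alpha_0^2N^2}{q^2}\big(\ell(\rho s,1+a)+\ln Ey\big).$$
For complex $|c|\le4D$ we have $a=O(D^{-39})$, and the preceding estimates give
$$\Phi(s,c)=-s+2cW(s)-c^2+O(D^{-17}).\tag{9}$$

*(c) Choice of $\beta$.* For $z\in\Omega$, the error in (9) is holomorphic on $|c-W|\le2$. By Cauchy's estimate and Rouché's theorem, $\Phi_c$ has exactly one zero $c(s)$ in $|c-W|<1$, and $c(s)=W+O(D^{-17})$. This zero is simple. It is therefore holomorphic in $z$, jointly continuous in $(z,\beta)$, and real for real $z$.

Let $F=\Phi(s,c(s))$. By (8), (9) and the identity $\sigma(1+z)=1-z$,
$$F=W^2-s+O(D^{-17})=2(1-z)U(z)+O(D^{-17}).$$
Consequently the holomorphic function
$$Y(z)=\frac{F-D^{-16}}{2(1-z)}-U(z)$$
is $O(D^{-15})$ on $\Omega$. Its Taylor coefficients $Y_0,\dots,Y_{D-1}$ are real and continuous in $\beta$. They are $O(D^{-15})$, since $(1-1/D)^D\ge1/4$.

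Brouwer's theorem gives a $\beta$ with $\beta_k=-Y_k$ for all $k<D$. Fix this $\beta$. The function $Y+\sum\beta_kz^k$ is $O(D^{-14})$ on $\Omega$ and vanishes to order at least $D$ at 0. By Schwarz's lemma,
$$F=D^{-16}-2(1-z)z^D\big(D^{-10}+O(D^{-14})\big)\quad\text{on }\Omega.\tag{10}$$

*(d) The maximum.* For $0\le z\le1-1/D$ we have $c(s)=\sigma+O(D^{-9})>0$. By concavity $F=\max_{c\ge0}\Phi(s,c)$, and (10) gives
$$D^{-16}-z^D\le F\le D^{-16}.$$

For $1-1/D<z<1$, the bound $\beta_k=O(D^{-15})$ gives $S\le-D^{-10}/5$, so $W\le\sigma$ by (8). For $0\le c\le4D$, (9) then gives
$$\Phi(s,c)\le-(c-\sigma)^2+O(D^{-17})<D^{-16}.$$
Since $\Phi(s,4D)<\Phi(s,0)$, concavity extends the bound $\Phi<D^{-16}$ to $c>4D$. At the corner $\Phi=0$. Thus $\Phi\le D^{-16}$ on the whole feasible set.

Finally, $L(u,\hat v,w)$ is a constant plus $\Phi$ times a positive factor of order $D^{20}$. For $1/D\le s\le1$ we have $z^D\le e^{-2\sqrt D}$, which gives the first inequality in (ii). The others follow from $a_s\asymp D^{-40}\sqrt s$ and $v_s=\cosh\alpha_0+o(1)$. □

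### 5.2. Two Auxiliary Estimates

**PROPOSITION 6.** *Let $\varphi$ be a real linear combination of $m$ functions $(\xi+s)^\kappa\ln^i(\xi+s)$, each with its own $s\ge0$, $\kappa\in\mathbb R$ and $0\le i\le r$. Then $(0,\infty)$ splits into $O_r(m^4)$ intervals on which $\varphi$ is monotone. If $\varphi\not\equiv0$, it has $O_r(m^4)$ positive zeros.*

*Proof.* Koiran, Portier and Tavenas [12, Corollary 15] show that a nonzero linear combination of $k$ products of real powers of $k'$ affine functions has $O(k'k^3)$ zeros on the interval where these functions are positive.

Suppose $\varphi'$ alternates in sign at $J+1$ points. Replace each $\ln(\xi+s)$ in $\varphi'$ by $((\xi+s)^h-1)/h$. For small $h$ the signs persist, and the result is a combination of $O_r(m)$ pure powers. Hence $J=O_r(m^4)$. A nonzero analytic function has at most one zero on each interval of monotonicity. □

For the sample of Proposition 5, the derivative of $L(u_s,v_s,w_s)$ with respect to $\xi_j$, the parameters being held fixed, is $a_s\gamma_s(\xi_j)$. Here
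$$\gamma_s(\xi)=\frac1{\xi+s}-\mu_s(\xi+s)^{a_s},\qquad\mu_s=\frac{w_s\rho^{w_s}}{a_sv_s}\le\frac{2\rho}{a_s}.$$
The next result shows that the functions $\gamma_s$ cannot all be close to a space of small dimension. It uses geometrically spaced nodes, as in Newman's work on rational approximation [13].

Let $K$ be an integer with $\ln D\le K\le D^{1/10}$. Put $h=(\ln D)/(4K)$ and
$$J_i=\big[D^{-1}e^{(2i-1)h},\,D^{-1}e^{2ih}\big]\subset[D^{-1},D^{-1/2}],\qquad1\le i\le K.$$

**PROPOSITION 7.** *There is a set $\Sigma\subset[1/D,1]$ of $O(K^4)$ points such that, whenever $\eta_i\in J_i$ and the real numbers $d_i$ satisfy $\sum d_i=0$ and $\max|d_i|=1$,*
$$\max_{s\in\Sigma}\Big|\sum_{i=1}^Kd_i\gamma_s(\eta_i)\Big|\ge\frac1{12}\exp\Big(-\frac{40K}{\ln D}\Big).$$

*Proof.* Let $G(s)=\sum d_i/(\eta_i+s)$, and let $\|G\|$ be its sup norm on $[1/D,1]$.

*(a) A lower bound for $\|G\|$.* Put
$$B(s)=\prod_i\frac{s-\eta_i}{s+\eta_i},\qquad\Pi_i=\prod_{j\ne i}\frac{\eta_i+\eta_j}{|\eta_i-\eta_j|}.$$
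Since $|\ln(\eta_i/\eta_j)|\ge|i-j|h$,
$$\ln\Pi_i\le\frac2h\int_0^\infty\ln\coth\frac x2\,dx=\frac{\pi^2}{2h}.$$
Partial fractions give
$$G(s)=B(s)\sum_j\frac{G(\eta_j)}{B'(\eta_j)(s-\eta_j)}.$$
Taking the residue at $-\eta_i$, we obtain
$$|d_i|\le\sum_j\frac{4\eta_i\eta_j}{\eta_i+\eta_j}\Pi_i\Pi_j\|G\|\le2KD^{-1/2}e^{\pi^2/h}\|G\|.$$
Hence $\|G\|\ge\exp(-40K/\ln D)$.

*(b) The second term of $\gamma_s$.* Since $\sum d_i=0$, we can write
$$G(1/x)=\frac{x^2P(x)}{\prod_i(1+\eta_ix)},\qquad\deg P<K.$$
On $[1,1+K^2]$ the denominator is at most 2, so $|P|\le2\|G\|$ there. Chebyshev's inequality [4] states that a polynomial of degree at most $K$ bounded by 1 on $[-1,1]$ is bounded by $\cosh(K\operatorname{arcosh}|x|)$ at real $x$ outside that interval. It gives $|P|\le2\|G\|\cosh2\le8\|G\|$ on $[0,1]$. Thus $|G(s)|\le8\|G\|/s^2$ for $s\ge1$.

Let $0<a\le1/2$ and $s\ge1/D$. The formula
$$\zeta^a=\frac{\sin\pi a}\pi\int_0^\infty\frac{x^{a-1}\zeta}{\zeta+x}\,dx,$$
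together with $\sum d_i=0$, gives
$$\Big|\sum_id_i(\eta_i+s)^a\Big|=\frac{\sin\pi a}\pi\Big|\int_0^\infty x^aG(s+x)\,dx\Big|\le a\int_s^\infty x^a|G(x)|\,dx\le17a\|G\|.$$
Therefore $\sum d_i\gamma_s(\eta_i)$ differs from $G(s)$ by at most $34\rho\|G\|\le\|G\|/12$.

*(c) The set $\Sigma$.* Divide $[1/D,1]$ into $O(K^2)$ intervals with endpoint ratio at most $1+1/K$. Let $\Sigma$ consist of $2K^2+1$ equally spaced points in each.

On such an interval $I$, the denominator $\prod(s+\eta_i)$ of $G$ varies by a factor at most $e$. Markov's inequality [4] bounds the derivative of the numerator by $2K^2/|I|$ times its sup norm on $I$. The numerator therefore attains at least half that norm at a grid point. So $\max_\Sigma|G|\ge\|G\|/(2e)\ge\|G\|/6$, and the result follows from (a) and (b). □

### 5.3. The Number of Queries

**THEOREM 2.** *For each $r\ge1$ there are $c_r>0$ and $N_r$ with the following property. Let $N\ge N_r$ and $\exp(-N^{1/2000})\le\varepsilon\le1$. Suppose a deterministic method is given $N,x_1,x_N$, and otherwise sees the sample only through queries of order $r$. Suppose that, for every complete sample of size $N$, it returns an ε-optimal point or a number within ε of $L_{\max}$. Then on some such sample it makes at least*
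$$c_r\log N\cdot\log(N/\varepsilon)$$
*queries.*

*Proof.* Let $K=\lfloor\ln D\cdot\ln(D/\varepsilon)/40\rfloor$. For large $N$,
$$\ln D\le K\le D^{1/10},\qquad e^{-\sqrt D}\le\varepsilon,\qquad K\asymp\log N\cdot\log(N/\varepsilon).$$
Run the method on the sample $x$ of Proposition 5. If it returns a point, add one query at that point. We show that at least $K-1$ sums (6) have then been requested, which proves the theorem.

Suppose at most $K-2$ have been. Each has the form $\sum_j\varphi(\xi_j)$. Let $\mathcal F$ be the span of the derivatives $\varphi'$ on $(0,\infty)$. Then $\dim\mathcal F\le K-2$, and Proposition 6 applies to its elements with $m=O_r(K)$.

*(a) Indistinguishable samples.* Let $\mathcal X$ be the set of samples obtained by moving those $\xi_j$ that lie in $[1/D,1]$ within that interval, keeping all requested sums fixed. This set is compact, and its members have the same $x_1$ and $x_N$. Any returned shape $\hat w(u)$ is also unchanged, because the sums determine $\ell_w$ there and $\ell$ is strictly concave in $w$.

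The method therefore behaves identically on all of $\mathcal X$. Its correctness implies $L_{\max}(x')\le L_{\max}(x)+2\varepsilon$ for $x'\in\mathcal X$. By Proposition 5(ii), for $1/D\le s\le1$,
$$\Gamma_s(x'):=\frac{L(u_s,v_s,w_s;x')-L(u_s,v_s,w_s;x)}{a_s}\le3\varepsilon D^{41}.\tag{11}$$

*(b) Each $\gamma_s$ is close to $\mathcal F$ on most of $[1/D,1]$.* Fix $s$. In the spirit of Ekeland's variational principle [5], let $x'$ maximize over $\mathcal X$ the penalized function
$$\Gamma_s(x')-\varepsilon D^{-10}\sum_j(\xi_j'-\xi_j)^2.$$
Comparison with $x'=x$ and (11) give $\sum(\xi_j'-\xi_j)^2\le3D^{51}$.

Divide $[1/D,1]$ into $D^2-D$ *bins* of length $D^{-2}$. The middle third of each bin contains at least $D^{57}$ of the $\xi_j$. We can thus select one of them with $|\xi_j'-\xi_j|\le2D^{-3}$. The corresponding $\xi_j'$ is interior to the bin.

Vary only the selected coordinates. The constraints are equivalent to those associated with a basis of $\mathcal F$. Their gradients are linearly independent, because a nonzero element of $\mathcal F$ has only $O_r(K^4)<D^2-D$ zeros. The Lagrange multiplier rule gives $\chi_s\in\mathcal F$ such that, at every selected point,
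$$|\gamma_s(\xi_j')-\chi_s(\xi_j')|=2\varepsilon D^{-10}|\xi_j'-\xi_j|\le\varepsilon D^{-12}.$$

By Proposition 6, $\gamma_s-\chi_s$ has $O_r(K^4)$ intervals of monotonicity. If a bin and both its neighbours lie in one such interval, the last bound holds throughout the bin. Hence
$$|\gamma_s-\chi_s|\le\varepsilon D^{-12}\quad\text{on all but }O_r(K^4)\text{ bins.}\tag{12}$$

*(c) The contradiction.* As $s$ ranges over $\Sigma$, there are $O_r(K^8)$ exceptional bins in all. Each $J_i$ has length at least $1/(KD)$, so it contains at least $D/K-2\ge K^9-2$ bins. For large $N$ we can therefore choose $\eta_i\in J_i$ at which the inequality in (12) holds for every $s\in\Sigma$.

Since $\dim\mathcal F\le K-2$, there are real $d_i$ with $\max|d_i|=1$ such that
$$\sum_id_i=0,\qquad\sum_id_i\chi(\eta_i)=0\quad\text{for all }\chi\in\mathcal F.$$
Then $|\sum d_i\gamma_s(\eta_i)|\le K\varepsilon D^{-12}$ for all $s\in\Sigma$. By Proposition 7 and the choice of $K$, this quantity is at least $\varepsilon/(12D)$ for some $s\in\Sigma$, a contradiction. □

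Some lower restriction on $\varepsilon$ is necessary. The $N$ queries at $u=0$ and $w=1,\dots,N$ give the power sums of a complete sample, and so determine it. We have not optimized the exponent $1/2000$, and the threshold $N_r$ given by the proof is very large. Theorem 2 counts queries, and does not bound the running time of methods that read individual observations.

In the range of Theorem 2, the two theorems together show that the worst-case number of evaluations needed by a deterministic method is of exact order $\log N\cdot\log(N/\varepsilon)$.
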